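\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{A Sharp Tractability Threshold for the Dissipative and\\ Mesh-Stable Redesign of SIS Spreading Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricting contact between population groups is costly. One therefore seeks the smallest change of the inter-group transmission matrix that makes an SIS epidemic network stable, dissipative and mesh stable. Welikala, Lin and Antsaklis posed this problem and treated it with sufficient matrix inequalities and a surrogate cost. We determine when it can be solved exactly. We consider nonnegative disturbances, a prescribed mesh gain, and a class of quadratic supply rates that includes the $L_2$ gain, and we obtain certificates that are necessary and sufficient for the uncertain nonlinear network. Let the change be measured in the entrywise $\ell_q$ norm, $1\le q<\infty$. Let $\delta_l>0$ be the largest fraction by which a link may be weakened, and let $\delta_2>0$ bound the relative spectral norm of the change. If $\delta_l\le\min\{\delta_2,1-1/q\}$, a single convex program gives a globally optimal design. For every other fixed rational choice of these parameters the problem is NP-hard, already with two groups. For the Frobenius norm and $\delta_2\ge\delta_l$, the threshold is thus $\delta_l=1/2$. For $1/2<\delta_l<1$ the same program is then optimal up to an explicit factor, which is below $1.15$ at $\delta_l=0.9$.
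\end{abstract}

\noindent\textbf{Index Terms}---\textbf{Spreading Networks, Dissipativity, Mesh Stability, Convex Optimization, Computational Complexity.}

\section{Introduction}

Epidemics in structured populations are commonly modeled by networks whose nodes are collected into groups \cite{Nowzari}. Recovery rates and contacts inside a group are hard to influence at short notice, while contacts between groups can be restricted. Such restrictions should suppress the infection, limit the effect of imported cases, and depart from the nominal contact pattern as little as possible.

Dissipativity is a natural language for these requirements. She and Hale \cite{SheHale} used it to certify the stability of composite Susceptible-Infected-Susceptible (SIS) networks. Welikala, Lin and Antsaklis \cite{WLA} formulated the corresponding design problem: minimize the distance to a nominal inter-group matrix, under entrywise and spectral bounds on the change, so that the network is stable, dissipative and scalable mesh stable \cite{Mirabilio}. Their main result \cite[Th.~1]{WLA} is a hierarchy of linear matrix inequalities (LMIs); see \cite{WSLA} for a later development of the method. It leaves three \underline{G}aps.
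(G1) The certificates are only sufficient, since the group supply rates are frozen before the design and mesh stability is imposed by a small-gain test.
(G2) The minimized cost is a weighted surrogate, with no guarantee relative to the least distance.
(G3) It is not settled whether an efficient exact method can exist.

The theory of positive systems addresses part of G1. Linear positive systems have exact diagonal or linear certificates for their gains \cite{Tanaka,Rantzer,Briat}, and their interconnections can be studied through static gains \cite{Ebihara}. Such certificates are convex in the logarithms of the link weights. This idea goes back to Kingman \cite{Kingman} and underlies the geometric programs of Preciado et al.\ \cite{Preciado} and of Ogura, Kishida and Lam \cite{Ogura}, which is the closest exact synthesis method. That method needs a cost that is a posynomial up to a constant, and the distance to a nominal matrix is not of this form.

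The distance itself is the cost in the nearest stable nonnegative matrix problem; see the recent survey \cite[Sec.~8.4.2]{Noferini}. Nesterov and Protasov \cite{Nesterov} give global methods for the max norm and the induced $1$- and $\infty$-norms. For the Frobenius norm, Guglielmi and Protasov \cite{Guglielmi} show that an entrywise positive local minimum is global, but that there can be exponentially many local minima. They also observe that uniform scaling of a constant matrix stops being optimal once the entries must be more than halved \cite[Ex.~3]{Guglielmi}. The discrete problem of deleting links is NP-hard \cite{Mieghem} and has approximation algorithms \cite{Saha}. These works concern the spectral radius alone.

This paper addresses G1--G3. Its contributions are the following.
\begin{enumerate}
\item We give necessary and sufficient certificates for the uncertain nonlinear network, for nonnegative disturbances and the supply rates of As.~\ref{As:Supply} (Th.~\ref{Th:Analysis}).
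\item We give one convex program for the design problem (Th.~\ref{Th:Design}). Let $\delta_l$ and $\delta_2$ be the relative entrywise reduction bound and the relative spectral bound. If $\delta_l\le\delta_2$ and $\delta_l<1$, the program is feasible exactly when the problem is, and it is optimal up to an explicit factor that does not depend on the network. For the entrywise $\ell_q$ distance, this factor is one when $\delta_l\le1-1/q$.
\item For that distance we prove NP-hardness at all remaining positive rational values of $\delta_l$ and $\delta_2$ (Th.~\ref{Th:Hard}). Unless $\mathrm P=\mathrm{NP}$, no efficient method is exact on a larger parameter range.
\item For $L_2$-gain specifications that each isolated group meets strictly, we give a hierarchical implementation that needs no iteration between levels and loses nothing (Prop.~\ref{Pr:Hierarchy}).
\end{enumerate}

Section~\ref{Sec:Prelim} fixes definitions, and Section~\ref{Sec:Consider} proves two auxiliary results. The problem is stated in Section~\ref{Sec:Problem} and solved in Section~\ref{Sec:Solution}. Section~\ref{Sec:Hard} contains the hardness proofs, Section~\ref{Sec:Examples} gives two examples, and Section~\ref{Sec:Conclusion} concludes.

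\section{Preliminaries}\label{Sec:Prelim}

\subsection{Notations}
The symbols $\le,<,\min,\max$ act entrywise on vectors and matrices, and $\succeq$ is the semidefinite order. We write $\one$ for the all-ones vector, $t_+\triangleq\max\{t,0\}$ and $\mathcal H(A)\triangleq A+A^\T$. The spectral norm is $\|\cdot\|_2$, the spectral radius is $\rho(\cdot)$, and $\overline\lambda(\cdot)$ is the largest eigenvalue of a symmetric matrix. The maximum norm of a vector is $|\cdot|_\infty$, and $\|w\|_\infty\triangleq\sup_t|w(t)|_\infty$ for a signal. A \emph{Z-matrix} is a square matrix with nonpositive off-diagonal entries.

\subsection{Dissipativity and Mesh Stability}
Consider a system with state $x(t)\in[0,1]^n$ and input $w(t)\in\R^n_{\ge0}$. If the system is uncertain, the functions $V$ and $\beta$ below must serve for every realization.

\begin{definition}
The system is \emph{$\X$-dissipative} if some continuously differentiable $V$, with $V(0)=0$ and $V>0$ elsewhere, satisfies
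\[
\dot V\le S(w,x)\triangleq\mat{w\\x}^\T\X\mat{w\\x}
\]
for all states and inputs.
\end{definition}

\begin{assumption}\label{As:Supply}
The supply rate is
\[
S(w,x)=\sum_k\big(a_kw_k^2+2b_kw_kx_k\big)-x^\T Cx,
\]
where $a_k>0$, $b_k\in\R$, and $C$ is symmetric and entrywise nonnegative with positive diagonal.
\end{assumption}

The choice $a_k=\gamma^2$, $b_k=0$, $C=\I$ expresses an $L_2$ gain $\gamma$. The choice $b_k=1/2$ covers passivity with a negative input index and a positive output index, which are the signs required by the network LMI of \cite{WLA}.

\begin{definition}\label{Def:Mesh}
The system has \emph{mesh gain} $\mu$ if, for some class-$\mathcal{KL}$ function $\beta$, all solutions satisfy
\[
|x(t)|_\infty\le\beta(|x(0)|_\infty,t)+\mu\|w\|_\infty .
\]
\end{definition}

If the nodes form groups of size at most $\bar N$, this gives the scalable mesh stability estimate of \cite{Mirabilio,WLA} for the Euclidean group norms, with $\beta$ and $\mu$ multiplied by $\sqrt{\bar N}$. That estimate is meant not to deteriorate as groups are added, and for this reason we prescribe $\mu$.

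\subsection{Two Known Results}

\begin{proposition}[{\cite[Chs.~6, 7]{BP}}]\label{Pr:M}
Let $A$ be a Z-matrix. Then $e^{-At}\ge0$ for $t\ge0$, and the following are equivalent: $-A$ is Hurwitz; $A^{-1}$ exists and is nonnegative; $Av>0$ for some $v>0$. In that case $A$ is called a \emph{nonsingular M-matrix}. If $B$ is such a matrix and $K\ge0$, then $B-K$ is one if and only if $\rho(B^{-1}K)<1$.
\end{proposition}

\begin{proposition}[\cite{BK,Alimonti}]\label{Pr:Gap}
There is $\eta_0>0$ such that, for graphs with $m$ vertices and maximum degree three, it is NP-hard to estimate the size of a maximum cut within $\eta_0m$. The same holds for the size of a minimum vertex cover.
\end{proposition}

\section{Design Considerations for Positive Networks}\label{Sec:Consider}

\subsection{Diagonal Storage from a Static Inequality}
When all $b_k\le0$, the next result is a case of the Kalman--Yakubovich--Popov lemma for positive systems \cite{Tanaka,Rantzer}. The first step of our proof allows cross terms of either sign.

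\begin{proposition}\label{Pr:KYP}
Let $A$ be a nonsingular M-matrix and let As.~\ref{As:Supply} hold. If $S(Ax,x)\ge0$ whenever $Ax\ge0$, then some $P=\diag(p)$ with $p>0$ satisfies
\begin{equation}\label{Eq:LMI}
\mathcal H(PA)-C-\diag\big((p_k-b_k)_+^2/a_k\big)\succeq0 .
\end{equation}
\end{proposition}
\begin{proof}
We first show that
\begin{equation}\label{Eq:Sub}
S(w,\xi)\ge0\quad\text{whenever}\quad \xi\ge0,\ \ w\ge0,\ \ w\ge A\xi .
\end{equation}
Put $u_k=w_k$ if $b_k\le0$, and $u_k=0$ otherwise. The set $\{x:x\ge\xi,\ Ax\ge u\}$ is nonempty by Prop.~\ref{Pr:M}. Let $x$ minimize $\one^\T x$ on it, and put $w'=Ax$. For each $k$ we have $x_k=\xi_k$ or $w'_k=u_k$. Otherwise $x_k$ could be lowered, since this does not lower the other entries of $Ax$. If $x_k=\xi_k$, then $w'_k\le(A\xi)_k\le w_k$. Hence $u\le w'\le w$.

If $b_k\le0$, then $w'_k=w_k$. If $b_k>0$, then $x_k=\xi_k$ or $w'_k=0$. In every case $b_kw'_kx_k\le b_kw_k\xi_k$. Since also $x^\T Cx\ge\xi^\T C\xi$, we get $0\le S(w',x)\le S(w,\xi)$, which is \eqref{Eq:Sub}.

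Next, for $p\ge0$ and $z$ in the unit simplex, let $F(p,z)$ be the quadratic form of the matrix in \eqref{Eq:LMI} at $\xi=(\sqrt{z_k})_k$. The function $F$ is concave in $p$. It is convex in $z$, because each term $\sqrt{z_kz_j}$ with $k\ne j$ has a nonpositive coefficient. Given $z$, choose
\[
(w_k,p_k)=
\begin{cases}
\big((A\xi)_k,\ b_k+a_k(A\xi)_k/\xi_k\big)&\text{if }\xi_k>0\text{ and }(A\xi)_k\ge(-b_k)_+\xi_k/a_k,\\
\big((-b_k)_+\xi_k/a_k,\ 0\big)&\text{otherwise.}
\end{cases}
\]
Then $p\ge0$, $w\ge0$ and $w\ge A\xi$. In both cases
\[
2p_k\xi_k(A\xi)_k-(p_k-b_k)_+^2\xi_k^2/a_k=a_kw_k^2+2b_kw_k\xi_k ,
\]
so $F(p,z)=S(w,\xi)\ge0$ by \eqref{Eq:Sub}. As the simplex is compact, the minimax theorem \cite{Sion} gives $\sup_{p\ge0}\min_zF(p,z)\ge0$.

At the $k$th vertex of the simplex, $F$ equals
\begin{equation}\label{Eq:Diag}
2p_kA_{kk}-C_{kk}-(p_k-b_k)_+^2/a_k ,
\end{equation}
which tends to $-\infty$ as $p_k\to\infty$. The supremum is therefore attained, and a maximizer has $p>0$ since $C_{kk}>0$. Finally, a symmetric Z-matrix whose quadratic form is nonnegative on $\R^n_{\ge0}$ is positive semidefinite, because taking absolute values of a vector does not increase the form.
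\end{proof}

\subsection{The Deviation Cost in Logarithmic Coordinates}
Fix $q\ge1$. If a unit weight is multiplied by $e^{-y}$, $y\ge0$, the $q$th power of its change is $f(y)\triangleq(1-e^{-y})^q$. Let $g$ equal $f$ on $[0,\ln q]$ and follow the tangent line afterwards:
\[
g(y)\triangleq(1-1/q)^{q-1}\,(1-1/q+y-\ln q),\qquad y\ge\ln q .
\]
Here $0^0=1$, so that $g(y)=y$ for $q=1$. For $\theta\in[0,1)$ define
\begin{equation}\label{Eq:Kappa}
\kappa_q(\theta)\triangleq
\begin{cases}
1,&\theta\le1-1/q,\\[2pt]
\dfrac1\theta\Big[\Big(1-\dfrac1q\Big)^{q-1}\Big(1-\dfrac1q+\ln\dfrac1{q(1-\theta)}\Big)\Big]^{1/q},&\theta>1-1/q .
\end{cases}
\end{equation}

\begin{proposition}\label{Pr:Cost}
The function $g$ is convex and increasing, and $f\le g$. If $1-e^{-y}\le\theta$, then $g(y)\le\kappa_q(\theta)^qf(y)$. Moreover, $f''(y)<0$ for $y>\ln q$.
\end{proposition}
\begin{proof}
For $y>0$ we have $f''(y)=qe^{-y}(1-e^{-y})^{q-2}(qe^{-y}-1)$. Thus $f$ is convex up to $\ln q$ and strictly concave afterwards, which proves the first and last claims. The function $g'f-gf'$ vanishes at $\ln q$ and has derivative $-gf''\ge0$ beyond it. Hence $g/f$ is nondecreasing, and its value at $y=-\ln(1-\theta)$ is $\kappa_q(\theta)^q$.
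\end{proof}

\section{Problem Formulation}\label{Sec:Problem}

\subsection{Spreading Network Model}
We use the model of \cite{WLA} with a single node index. There are $n$ nodes, partitioned into $N$ groups, and the infected fraction at node $k$ obeys
\begin{equation}\label{Eq:SIS}
\dot x_k=-r_k(t)x_k+(1-x_k)\Big(\sum_jM_{kj}x_j+w_k\Big).
\end{equation}
The recovery rate $r_k(t)$ is an unknown measurable function with values in a known interval $[d_k,\bar d_k]$, where $d_k>0$. The disturbance $w\ge0$ is measurable and locally bounded. The cube $[0,1]^n$ is then invariant. The transmission matrix is $M=M^0+\tilde M$. Here $M^0\ge0$ is fixed and block diagonal with respect to the groups, and the inter-group matrix $\tilde M\ge0$ has zero diagonal blocks. We put
\[
D\triangleq\diag(d),\qquad A\triangleq D-M .
\]

\subsection{Spreading Network Design Problem}
Let $\bar M$ be the nominal inter-group matrix, and let $\delta_l,\delta_u,\delta_2\in[0,1]$. A design $\tilde M$ is \emph{admissible} if
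\begin{equation}\label{Eq:Hard}
(1-\delta_l)\bar M\le\tilde M\le(1+\delta_u)\bar M,\qquad\|\tilde M-\bar M\|_2\le\delta_2\|\bar M\|_2 .
\end{equation}
Its \emph{depth} is the largest value of $(1-\tilde M_{kj}/\bar M_{kj})_+$ over the links, that is, the pairs with $\bar M_{kj}>0$. Its cost is
\begin{equation}\label{Eq:Cost}
J(\tilde M)\triangleq\Psi\big(\big[\,|\tilde M_{kj}-\bar M_{kj}|^q\,\big]_{k,j}\big)^{1/q},
\end{equation}
where $1\le q<\infty$ and $\Psi$ is a norm that is monotone on nonnegative matrices. If $\Psi$ sums the absolute entries, $J$ is the \emph{entrywise $\ell_q$ distance}, which for $q=2$ is the Frobenius distance. With $q=1$, \eqref{Eq:Cost} also covers the induced $1$- and $\infty$-norms, and the spectral norm when $\delta_u=0$.

\begin{problem}\label{Prob}
Given $\X$ as in As.~\ref{As:Supply} and $\mu>0$, minimize $J(\tilde M)$ over the admissible designs for which \eqref{Eq:SIS} is $\X$-dissipative and has mesh gain $\mu$.
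\end{problem}

Such designs are called \emph{feasible}. We write $J_*$ for the optimal value, with $J_*=\infty$ if there is none.

\begin{remark}
This is Problem~1 of \cite{WLA} with both performance levels prescribed. Stability follows from the mesh gain, and the levels can also be optimized (Rm.~\ref{Rm:Joint}). The formulation in \cite{WLA} allows supply rates outside As.~\ref{As:Supply}, and we do not treat those.
\end{remark}

\section{Dissipativity-Based Solution}\label{Sec:Solution}

\subsection{Necessary and Sufficient Certificates}
The linear counterpart of part (a) below is the $L_\infty$-gain formula for positive systems \cite{Briat}.

\begin{theorem}\label{Th:Analysis}
Consider the network \eqref{Eq:SIS} with $w\ge0$.
\begin{enumerate}
\item[(a)] It has mesh gain $\mu$ if and only if
\begin{equation}\label{Eq:LP}
Av\ge\one\quad\text{for some}\quad0<v\le\mu\one .
\end{equation}
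In that case $A$ is a nonsingular M-matrix, and one may take $\beta(s,t)=\mu(\max_kd_k)\,e^{-t/\mu}s$.
\item[(b)] Let $A$ be a nonsingular M-matrix and let As.~\ref{As:Supply} hold. Then the following are equivalent: (i) the network is $\X$-dissipative; (ii) $S(Ax,x)\ge0$ whenever $Ax\ge0$; (iii) \eqref{Eq:LMI} holds for some $p>0$. For the $L_2$ gain $\gamma$, they amount to $\|A^{-1}\|_2\le\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every solution satisfies $\dot x\le-Ax+w$.

(a) Assume \eqref{Eq:LP}. Then $v_k\ge1/d_k$ and $Av\ge v/\mu$. The function
\[
\bar x(t)=\big((\max_kd_k)\,|x(0)|_\infty\,e^{-t/\mu}+\|w\|_\infty\big)v
\]
therefore satisfies $\bar x(0)\ge x(0)$ and $\dot{\bar x}\ge-A\bar x+w$. Since $e^{-At}\ge0$, we get $x\le\bar x$, which gives the estimate.

Conversely, take $r_k\equiv d_k$ and $w\equiv\varepsilon\one$. By Brouwer's theorem, the self-map of the cube with components $((Mx)_k+\varepsilon)/(d_k+(Mx)_k+\varepsilon)$ has a fixed point $x^\varepsilon$. This point is an equilibrium, so letting $t\to\infty$ in Def.~\ref{Def:Mesh} gives $x^\varepsilon\le\mu\varepsilon\one$. Any limit point $v$ of $x^\varepsilon/\varepsilon$ as $\varepsilon\to0$ satisfies $0\le v\le\mu\one$ and $Dv=Mv+\one$. In particular $v>0$.

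(b) Assume (i), and let $Ax\ge0$, so that $x\ge0$. For small $\varepsilon>0$ and $r_k\equiv d_k$, the point $\varepsilon x$ is an equilibrium under the constant input
\[
w^\varepsilon_k=\frac{\varepsilon d_kx_k}{1-\varepsilon x_k}-\varepsilon(Mx)_k\ \ge\ \varepsilon(Ax)_k\ \ge\ 0 .
\]
Hence $S(w^\varepsilon,\varepsilon x)\ge0$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives (ii). Prop.~\ref{Pr:KYP} shows that (ii) implies (iii). Under (iii), the function $V=x^\T Px$ satisfies
\[
\dot V-S(w,x)\le-x^\T(\mathcal H(PA)-C)x+\sum_k\big(2(p_k-b_k)x_kw_k-a_kw_k^2\big).
\]
The $k$th summand is at most $(p_k-b_k)_+^2x_k^2/a_k$, which proves (i). The last claim follows from (ii), since the nonnegative matrix $A^{-1}$ attains its norm on a nonnegative vector.
\end{proof}

\begin{remark}
If all $b_k\le0$, as for the $L_2$ gain, the same proof covers signed disturbances with $Mx+w\ge0$.
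\end{remark}

\begin{remark}
We do not use the node condition of \cite[Lm.~1]{WLA}, which needs a correction. As printed, it admits the supply rate $au^2-d_kx_k^2$ for every $a>0$, where $u$ is the node input. Small equilibria have $x_k\approx u/d_k$ and exclude $a<1/d_k$.
\end{remark}

\subsection{Optimal Network Design}
As in \cite{Preciado,Ogura}, we pass to logarithms. Put $\tau\triangleq-\ln(1-\delta_l)\in[0,\infty]$ and
\[
\tilde M(y)\triangleq[\bar M_{kj}e^{-y_{kj}}],\qquad M(y)\triangleq M^0+\tilde M(y),\qquad P=\diag(e^{s_k}),\qquad v_k=e^{\nu_k},
\]
where $y_{kj}=0$ off the links. With $\zeta_k\triangleq(e^{s_k/2}-b_ke^{-s_k/2})_+$, define
\[
T(y,s)\triangleq\mathcal H\big(P^{1/2}M(y)P^{-1/2}\big)+P^{-1/2}CP^{-1/2}+\diag\big(\zeta_k^2/a_k-2d_k\big).
\]
The design program is
\begin{subequations}\label{Eq:Prog}
\begin{align}
\min_{y,s,\nu}\quad&\Psi\big([\bar M_{kj}^q\,g(y_{kj})]\big)\label{Eq:Pa}\\
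\text{Sub. to:}\quad&0\le y_{kj}\le\tau,\qquad e^{\nu_k}\le\mu,\qquad\forall k,j,\label{Eq:Pb}\\
&\overline\lambda(T(y,s))\le0,\label{Eq:Pc}\\
&e^{-\nu_k}+\textstyle\sum_jM_{kj}(y)e^{\nu_j-\nu_k}-d_k\le0,\qquad\forall k,\label{Eq:Pd}\\
&\big\|[\bar M_{kj}y_{kj}]\big\|_2\le\delta_2\|\bar M\|_2\qquad(\text{imposed only if }\delta_2<\delta_l).\label{Eq:Pe}
\end{align}
\end{subequations}

\begin{theorem}\label{Th:Design}
Consider Prob.~\ref{Prob} with the cost \eqref{Eq:Cost}.
\begin{enumerate}
\item[(a)] The program \eqref{Eq:Prog} is convex, and each of its feasible points gives a feasible design $\tilde M(y)$.
\item[(b)] Let $\tilde M$ be any feasible design of depth at most $\theta<1$. If $\delta_2<\delta_l$, assume also that $\tilde M\le\bar M$ and $\kappa_1(\theta)\|\tilde M-\bar M\|_2\le\delta_2\|\bar M\|_2$. Then \eqref{Eq:Prog} has a minimizer, and every minimizer satisfies
\[
J(\tilde M(y^*))\le\kappa_q(\theta)\,J(\tilde M).
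\]
\item[(c)] Let $\delta_l\le\delta_2$ and $\delta_l<1$. Then \eqref{Eq:Prog} is feasible if and only if Prob.~\ref{Prob} is, and $J(\tilde M(y^*))\le\kappa_q(\delta_l)J_*$. In particular, $\tilde M(y^*)$ is globally optimal whenever
\begin{equation}\label{Eq:Threshold}
\delta_l\le\min\{\delta_2,\ 1-1/q\}.
\end{equation}
\item[(d)] In the setting of (c), let $J$ be the entrywise $\ell_q$ distance for a fixed rational $q$, and let the data and $\varepsilon\in(0,1)$ be rational. In time polynomial in the input length and $\ln(1/\varepsilon)$, one can either correctly report infeasibility or find an admissible design with $J^q\le\kappa_q(\delta_l)^qJ_*^q+\varepsilon$ that meets both specifications when all recovery rates are raised by $\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The objective is convex by Prop.~\ref{Pr:Cost} and the monotonicity of $\Psi$. The constraints \eqref{Eq:Pb}, \eqref{Eq:Pd} and \eqref{Eq:Pe} are clearly convex. The function $\phi(s)=e^{s/2}-b_ke^{-s/2}$ satisfies $\phi''=\phi/4$, and it is either positive or increasing. So $\zeta_k$ is convex, and hence so is $\zeta_k^2$. All entries of $T$ are thus convex in $(y,s)$. Its off-diagonal entries are nonnegative, so
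\begin{equation}\label{Eq:Rayleigh}
\overline\lambda(T)=\max\{\xi^\T T\xi:\ \xi\ge0,\ \xi^\T\xi=1\},
\end{equation}
and this is convex as well.

The matrix in \eqref{Eq:LMI} equals $-P^{1/2}TP^{1/2}$, and \eqref{Eq:Pd} says that $Av\ge\one$. By Th.~\ref{Th:Analysis}, $\tilde M(y)$ therefore meets both specifications if and only if some $s,\nu$ satisfy \eqref{Eq:Pc}, \eqref{Eq:Pd} and $e^{\nu_k}\le\mu$. The entrywise bounds in \eqref{Eq:Hard} follow from \eqref{Eq:Pb}. Finally,
\[
0\le\bar M-\tilde M(y)\le\min\big\{\delta_l\bar M,\ [\bar M_{kj}y_{kj}]\big\}.
\]
The spectral norm is monotone on nonnegative matrices, so the spectral bound holds for $\delta_2\ge\delta_l$ and, by \eqref{Eq:Pe}, also for $\delta_2<\delta_l$.

(b) Replace $\tilde M$ by $\min\{\tilde M,\bar M\}$. This does not raise the cost or the depth. It preserves \eqref{Eq:LP}, and by \eqref{Eq:Rayleigh} it preserves \eqref{Eq:LMI}. Now $\tilde M=\tilde M(y)$ with $0\le y_{kj}\le\tau$ and $1-e^{-y_{kj}}\le\theta$. Prop.~\ref{Pr:Cost} with exponent one gives $y_{kj}\le\kappa_1(\theta)(1-e^{-y_{kj}})$, so \eqref{Eq:Pe} holds when it is imposed. Thus $y$ extends to a feasible point, whose objective is at most $\kappa_q(\theta)^qJ(\tilde M)^q$.

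At every feasible point \eqref{Eq:Diag} is nonnegative. Together with $A_{kk}\le d_k$, \eqref{Eq:Pb} and \eqref{Eq:Pd}, this gives
\begin{equation}\label{Eq:Box}
\frac{C_{kk}}{2d_k}\le e^{s_k}\le2|b_k|+2a_kd_k,\qquad\frac1{d_k}\le e^{\nu_k}\le\mu .
\end{equation}
The objective is coercive in $y$, so a minimizer exists. Since $f\le g$, the number $J(\tilde M(y^*))^q$ is at most the optimal value.

(c) Every admissible design has depth at most $\delta_l$. Apply (a), (b) and \eqref{Eq:Kappa}.

(d) Restrict $(y,s,\nu)$ to the box given by \eqref{Eq:Pb} and \eqref{Eq:Box}, and report infeasibility if it is empty. Its coordinates are polynomially bounded in the input length. For a level $\ell$, let $R_\ell$ be the maximum of the left sides of \eqref{Eq:Pc}--\eqref{Eq:Pd} and of the objective minus $\ell$. This convex function can be evaluated to any precision in polynomial time, and the logarithm of its Lipschitz constant on the box is polynomially bounded. The ellipsoid method \cite{GLS} thus minimizes it within $\varepsilon/8$ in the stated time.

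Accept $\ell$ if the computed value is at most $\varepsilon/4$. Every level at or above the optimal value of \eqref{Eq:Prog} is accepted. If an upper bound of the objective on the box is rejected, the problem is infeasible by (c). Otherwise, bisection on $\ell$ gives a point whose constraint residuals and objective excess are at most $3\varepsilon/4$. Round the weights to nearby rationals in $[(1-\delta_l)\bar M,\bar M]$, keeping these errors below $\varepsilon$. Replacing $d_k$ by $d_k+\varepsilon$ absorbs the residuals.
\end{proof}

For the Frobenius distance and $\theta\ge1/2$, formula \eqref{Eq:Kappa} reads
\[
\kappa_2(\theta)=\frac1{2\theta}\sqrt{1+2\ln\frac1{2(1-\theta)}} .
\]
Thus $\kappa_2(0.5)=1$, $\kappa_2(0.9)<1.15$, $\kappa_2(0.95)<1.25$ and $\kappa_2(0.99)<1.51$.

\begin{remark}\label{Rm:Joint}
The constraints of \eqref{Eq:Prog} are jointly convex in $(y,s,\nu,a,\mu)$, because $\zeta_k^2/a_k$ is. The squared $L_2$ gain and the mesh gain can therefore be made decision variables, with a convex penalty added to \eqref{Eq:Pa}.
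\end{remark}

\begin{remark}
For $\delta_l=1$, part (b) does not compare directly with designs that delete links. Let $\tilde M\le\bar M$ be such a design, with $L_2$ gain $\gamma$ and mesh gain $\mu$. Then $\max\{\tilde M,\varepsilon\bar M\}$ has depth at most $1-\varepsilon$ and no larger cost. By the Neumann series, it has gains $\gamma/(1-\varepsilon\gamma\|\bar M\|_2)$ and $\mu/(1-\varepsilon\mu|\bar M\one|_\infty)$ when the denominators are positive. Part (b) can be applied at these levels.
\end{remark}

\subsection{Hierarchical Implementation}
Consider the $L_2$-gain specification. Let $A_i$ be the diagonal block of $D-M^0$ that belongs to group $i$. Call a node a \emph{port} if it meets an inter-group link, and denote restriction to the ports by the subscript $\partial$. Each group computes once, from its own data,
\[
G_i\triangleq A_i^{-1},\qquad\mathcal G_i\triangleq\mat{A_i&-\gamma^{-1}\I\\-\gamma^{-1}\I&A_i^\T}^{-1}.
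\]
Let $G$ and $\mathcal G$ be their direct sums, where $\mathcal G$ is indexed by two copies of the node set.

\begin{proposition}\label{Pr:Hierarchy}
Suppose that each $A_i$ is a nonsingular M-matrix with $\|A_i^{-1}\|_2<\gamma$. Then $G,\mathcal G\ge0$. The network has $L_2$ gain $\gamma$ and mesh gain $\mu$ if and only if, for some $v_\partial>0$,
\begin{equation}\label{Eq:Port}
\rho\big(\mathcal G_{\partial\partial}\diag(\tilde M_{\partial\partial},\tilde M_{\partial\partial}^\T)\big)\le1,\qquad
\hat v\triangleq G(\one+\tilde M_{\cdot\,\partial}v_\partial)\le\mu\one,\qquad\hat v_\partial\le v_\partial .
\end{equation}
These conditions are convex in $(y,\ln v_\partial)$ and may replace the constraints on $s$ and $\nu$ in \eqref{Eq:Prog}.
\end{proposition}
\begin{proof}
The last two conditions give $\hat v>0$ and $A\hat v\ge\one$, hence \eqref{Eq:LP}. Conversely, \eqref{Eq:LP} gives them with $v_\partial=(A^{-1}\one)_\partial$. We may thus assume that $A$ is a nonsingular M-matrix.

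For $B$ and $K$ as in Prop.~\ref{Pr:M}, we have $\rho(B^{-1}K)\le1$ exactly when all eigenvalues of $B-K$ have nonnegative real part. This follows by applying that proposition to $B-tK$ with $t\uparrow1$, and to $(B+\varepsilon\I)-K$ with $\varepsilon\downarrow0$. Split
\[
\mat{A&-\gamma^{-1}\I\\-\gamma^{-1}\I&A^\T}=B-K
\]
in two ways. With $B=\diag(A,A^\T)$ we get $\rho(B^{-1}K)=\|A^{-1}\|_2/\gamma$. The same computation for $A_i$ shows that $\mathcal G_i^{-1}$ is a nonsingular M-matrix. We may therefore also take $B=\mathcal G^{-1}$ and $K=\diag(\tilde M,\tilde M^\T)$. Since $K$ is supported on the ports, this gives the spectral radius in \eqref{Eq:Port}. Th.~\ref{Th:Analysis} now proves the equivalence.

The spectral radius of a matrix whose entries are log-convex or zero is log-convex \cite{Kingman}. The other conditions are posynomial inequalities.
\end{proof}

\section{Sharpness of the Threshold}\label{Sec:Hard}

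Condition \eqref{Eq:Threshold} came from one choice of coordinates. We now show that it belongs to the problem itself.

\begin{theorem}\label{Th:Hard}
Fix rational $q\ge1$, $\delta_l,\delta_2\in(0,1]$ and $\delta_u\in[0,1]$. Consider Prob.~\ref{Prob} with the entrywise $\ell_q$ distance, an $L_2$-gain supply rate and $N=2$ groups. There is $\eta>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\delta_2<\delta_l$, it is NP-hard to distinguish feasible instances from those in which no admissible design has mesh gain $(1+\eta)\mu$.
\item[(b)] If $\delta_2\ge\delta_l>1-1/q$, it is NP-hard to find, for a feasible instance, an admissible design with $J\le(1+\eta)J_*$ and $-A$ Hurwitz.
\end{enumerate}
\end{theorem}

If \eqref{Eq:LP} holds, then $A^{-1}\ge0$ has row sums at most $\mu$, so $\|A^{-1}\|_2\le n\mu$. In all reductions we take $\gamma=n\mu$. An admissible design is then feasible as soon as it satisfies \eqref{Eq:LP}.

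\subsection{A Restrictive Spectral Bound}
\begin{proof}[Proof of Th.~\ref{Th:Hard}(a)]
We reduce from 3SAT with three distinct literals per clause. Put
\[
L=1/\delta_2,\qquad\Lambda=(1-\delta_2)(L+1)=L-\delta_2>0,\qquad Q=\mat{L&1\\1&L}.
\]
For each variable, create two literal nodes in group~1 and two auxiliary nodes in group~2, all with $d_k=\Lambda$. The nominal block from these literal nodes to these auxiliary nodes is $Q$. Each auxiliary node has a return link of weight $L+1$ to the corresponding literal node. For each clause, create a node in group~1 with $d_k=1$ and unit intra-group links from its three literals.

Up to row and column permutations and zero padding, $\bar M$ is a direct sum of blocks $Q$ and $L+1$. Hence $\|\bar M\|_2=L+1$, and \eqref{Eq:Hard} splits over the blocks. The least admissible weight of a return link is $\Lambda$. The admissible replacements of $Q$ form the compact set
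\[
\mathcal Q=\{X:\ (1-\delta_l)Q\le X\le(1+\delta_u)Q,\ \ \|X-Q\|_2\le1+\delta_2\}.
\]
Define
\[
\mathcal V=\{v\in\R^2_{\ge0}:\ \Lambda v\ge Xv+2\cdot\one\ \text{ for some }X\in\mathcal Q\}.
\]
This set is closed and invariant under exchanging the coordinates. It contains no multiple of $\one$, because $\one^\T X\one\ge2\Lambda$ on $\mathcal Q$.

To see that $\mathcal V$ is nonempty, put $t=\min\{\delta_2,\delta_l-\delta_2\}>0$ and
\[
X=Q-\mat{\sqrt{1-t^2}&t\\-t&\sqrt{1-t^2}}-\delta_2\mat{0&1\\1&0}.
\]
The entrywise bounds hold by the choice of $t$, and the spectral bound holds by the triangle inequality. Moreover,
\[
\rho(X)=L-\sqrt{1-t^2}+\sqrt{(1-\delta_2)^2-t^2}<\Lambda ,
\]
as one checks by squaring $\delta_2+\sqrt{(1-\delta_2)^2-t^2}<\sqrt{1-t^2}$. So $2(\Lambda\I-X)^{-1}\one\in\mathcal V$.

Choose a point of $\mathcal V$ whose larger coordinate $\alpha_1$ is as small as possible. Its other coordinate is some $\alpha_0<\alpha_1$. Fix rational $\mu,\eta>0$, independent of the formula, with
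\[
1+2\alpha_1+\alpha_0<\mu<(1+\eta)\mu<1+3\alpha_1 .
\]

Suppose the formula is satisfiable. Give $v$ the value $\alpha_0$ at true literals and $\alpha_1$ at false ones. Use the corresponding blocks $X$ and return weights $\Lambda$. At an auxiliary node, take the value of its literal minus $1/\Lambda$. At a clause node, take one plus the sum over its literals. Then \eqref{Eq:LP} holds.

Conversely, suppose an admissible design has $Av\ge\one$ with $0<v\le(1+\eta)\mu\one$. Adding the rows of each literal node and its auxiliary node shows that the two literal values of each variable form a point of $\mathcal V$. At most one of them is below $\alpha_1$, and we declare such a literal true. The literal values in any clause sum to less than $3\alpha_1$, so the clause contains a true literal.
\end{proof}

\subsection{Deep Reductions}
Two opposite links act as a two-state switch once the cost is concave in $y$: it is cheapest to weaken one of them as far as allowed. We couple such switches weakly, so that the first-order cost counts the edges of a cut.

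\begin{proof}[Proof of Th.~\ref{Th:Hard}(b) for $\delta_l<1$]
Here $\ln q<\tau<\infty$. Fix a rational $\omega>1$ such that $h=\ln\omega$ satisfies $y_0\triangleq\tau-2h>\ln q$. Put
\[
\Lambda=\omega(1-\delta_l)=e^{h-\tau},\qquad H=f(\tau)+f(y_0)<2,\qquad\sigma=f'(y_0)>0 .
\]
By Prop.~\ref{Pr:Cost}, there is $\lambda>0$ with $f''\le-\lambda$ on $[y_0,\tau]$. Let $\epsilon>0$ be a small rational number. Constants in $O(\cdot)$ depend only on $q$, $\delta_l$ and $\omega$.

\emph{Step 1: The network.} Let $(U,E)$ be a graph with $m$ vertices and maximum degree three, and put $L=3m/\epsilon$. For each $u\in U$, create \emph{core} nodes $(u,+1)$ in group~1 and $(u,-1)$ in group~2. For $k=(u,\varsigma)$, let
\[
\bar k=(u,-\varsigma),\qquad\mathcal N_k=\{(u',-\varsigma):uu'\in E\}.
\]
Each core node $k$ also has a \emph{relay} $\hat k$ in the opposite group. Set $d_k=\Lambda$ and $d_{\hat k}=L$. The inter-group links are $\bar k\to k$ with weight $1$, and $k\to\hat k$ with weight $L$. The intra-group links are $\hat j\to k$ with weight $\epsilon\Lambda$, for $j\in\mathcal N_k$. Take $\mu=2\omega/(\Lambda\epsilon^2)$.

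For $\chi\in\{\pm1\}^U$, define
\begin{equation}\label{Eq:Energy}
\mathcal E(\chi)=\sum_{uu'\in E}4\cosh\frac{(\chi_u+\chi_{u'})h}2=4|E|\cosh h-4(\cosh h-1)\operatorname{cut}(\chi).
\end{equation}
Let $W=mH+\sigma\epsilon\min_\chi\mathcal E(\chi)$. We claim that some feasible design has $J^q\le W+O(\epsilon^2m)$, and that every admissible design with $-A$ Hurwitz has $J^q\ge W-O(\epsilon^2m)$. Below, $e^{-y_k}$ is the designed weight of the link $\bar k\to k$.

\emph{Step 2: The upper bound.} Let $\chi$ minimize $\mathcal E$. Call the nodes $(u,\chi_u)$ \emph{deep} and the other core nodes \emph{shallow}. Let $v^0$ equal $1$ at deep nodes and $\omega$ at shallow nodes, and put $B^0_k=\sum_{j\in\mathcal N_k}v^0_j/v^0_k\le3\omega$. A cut edge contributes $4$ to $\sum_kB^0_k$, and an uncut edge contributes $2(\omega+1/\omega)$. Hence $\sum_kB^0_k=\mathcal E(\chi)$. Set
\[
v_k=1+\epsilon B^0_k+(9\omega+7)\epsilon^2\ \ (k\text{ deep}),\qquad v_k=\omega\ \ (k\text{ shallow}),\qquad v_{\hat k}=v_k+1/L .
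\]
For small $\epsilon$ we have $v\le2\omega\one$ and $0\le v_{\hat j}-v^0_j\le(3\omega+2)\epsilon$.

Leave the links $k\to\hat k$ unchanged, so that $(Av)_{\hat k}=1$. At a deep node take $y_k=\tau$. Then
\[
(Av)_k=\Lambda\Big(v_k-1-\epsilon\sum_{j\in\mathcal N_k}v_{\hat j}\Big)\ge\Lambda\epsilon^2 .
\]
At a shallow node define $y_k$ by $(Av)_k=\Lambda\epsilon^2$. This means $e^{-y_k}v_{\bar k}=\Lambda\omega(1-\epsilon B^0_k+O(\epsilon^2))$. Since $\Lambda\omega=e^{-y_0}$, we get
\[
y_k=y_0+\epsilon(B^0_k+B^0_{\bar k})+O(\epsilon^2)\in[0,\tau].
\]
The design is admissible because $\delta_2\ge\delta_l$, and $v/(\Lambda\epsilon^2)$ satisfies \eqref{Eq:LP}. Summing $f(y_k)$ gives $J^q=W+O(\epsilon^2m)$.

\emph{Step 3: The cost of one switch.} Take an admissible design with $-A$ Hurwitz, and $v>0$ with $Av>0$. Passing to $\min\{\tilde M,\bar M\}$, we may assume that $\tilde M\le\bar M$. We may also assume $J^q\le3m$, since $W\le3m$ for small $\epsilon$. Then $J\le3m$, so each link $j\to\hat j$ keeps weight at least $(1-\epsilon)L$. Hence $v_{\hat j}\ge(1-\epsilon)v_j$.

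Put $\epsilon'=\epsilon(1-\epsilon)$, $t_k=\ln(v_{\bar k}/v_k)$ and $B_k=\sum_{j\in\mathcal N_k}v_j/v_k$. Row $k$ of $Av>0$ gives $e^{t_k-y_k}/\Lambda\le1-\epsilon'B_k\le e^{-\epsilon'B_k}$, that is,
\begin{equation}\label{Eq:Row}
y_k\ge\tau-h+t_k+\epsilon'B_k .
\end{equation}
Fix $u\in U$. Choose $\chi_u$ so that $k=(u,\chi_u)$ satisfies $y_k\ge y_{\bar k}$, and write
\[
y_k=\tau-\ell,\qquad y_{\bar k}=y_0+z+\ell .
\]
Then $\ell\ge0$ and $z+2\ell\le2h$. As $t_{\bar k}=-t_k$, inequality \eqref{Eq:Row} at $k$ and $\bar k$ yields
\begin{equation}\label{Eq:Switch}
z\ge\epsilon'(B_k+B_{\bar k})\ge0,\qquad h-z-\ell\le t_k\le h .
\end{equation}
The excess cost $X_u\triangleq f(y_k)+f(y_{\bar k})-H$ satisfies
\begin{align}
X_u&=f(y_0+z)-f(y_0)+\int_0^\ell\big(f'(y_0+z+s)-f'(\tau-s)\big)\,ds\nonumber\\
&\ge f(y_0+z)-f(y_0)+\lambda\ell(2h-z-\ell).\label{Eq:Excess}
\end{align}
The difference in \eqref{Eq:Excess} is at least $f'(\tau)z$, and the last term is at least $\lambda\ell(2h-z)/2\ge0$. If $z\le h$, the latter is at least $\lambda h\ell/2$. If $z>h$, then $\ell<z$. In both cases
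\begin{equation}\label{Eq:Barrier}
X_u\ge c_0(z+\ell),\qquad c_0\triangleq\tfrac12\min\{f'(\tau),\lambda h\}.
\end{equation}

\emph{Step 4: The lower bound.} Call $u$ \emph{bad} if $c_0(z+\ell)>12\sigma\epsilon\cosh h$, and \emph{good} otherwise. Each edge contributes at most $4\cosh h$ to $\mathcal E(\chi)$. By \eqref{Eq:Barrier}, the excess at a bad vertex thus covers $\sigma\epsilon$ times the contributions of all its edges. At a good vertex, \eqref{Eq:Switch} and \eqref{Eq:Excess} give
\[
X_u\ge\sigma\epsilon'(B_k+B_{\bar k})-O(\epsilon^2),\qquad t_{(u,+1)}=\chi_uh+O(\epsilon).
\]
An edge $uu'$ with two good ends contributes four ratios to the sums $B$ at its ends. By the convexity of $\cosh$, their total is
\begin{align*}
2\cosh\ln\frac{v_{(u',-1)}}{v_{(u,+1)}}+2\cosh\ln\frac{v_{(u,-1)}}{v_{(u',+1)}}
&\ge4\cosh\frac{t_{(u,+1)}+t_{(u',+1)}}2\\
&\ge4\cosh\frac{(\chi_u+\chi_{u'})h}2-O(\epsilon).
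\end{align*}
Summing over $u$ gives $J^q\ge mH+\sigma\epsilon\,\mathcal E(\chi)-O(\epsilon^2m)$, which proves the claim.

\emph{Step 5: The reduction.} Take $\eta=\epsilon^2$. A design as in (b) then has $J^q=W+O(\epsilon^2m)$. By \eqref{Eq:Energy}, its cost determines the size of a maximum cut within $O(\epsilon m)$. For a small enough constant $\epsilon$, Prop.~\ref{Pr:Gap} applies.
\end{proof}

\begin{proof}[Proof of Th.~\ref{Th:Hard}(b) for $\delta_l=1$]
We adapt Karp's reduction from vertex cover to feedback arc set \cite{Karp}. For a graph as above, create nodes $(u,1)$ in group~1 and $(u,2)$ in group~2, all with $d_k=\epsilon<1$. Add unit links $(u,1)\to(u,2)$, and unit links $(u,2)\to(u',1)$ whenever $u$ and $u'$ are adjacent. Let $c_*$ be the size of a minimum vertex cover, and take $\mu=40\epsilon^{-4}$.

Delete the links $(u,1)\to(u,2)$ for $u$ in a minimum cover. Then $M^4=0$, so $A^{-1}\one=\sum_{i=0}^3\epsilon^{-i-1}M^i\one\le\mu\one$. Hence $J_*^q\le c_*$.

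Conversely, let $Av>0$ with $v>0$. Every link satisfies $\tilde M_{kj}v_j<\epsilon v_k$. Multiplying around the four-cycle that belongs to an edge $uu'$, we find a link of weight below $\epsilon$ on this cycle. The vertices that own the tails of all such links form a cover. Therefore $J^q\ge(1-\epsilon)^qc_*$. For small constants $\epsilon$ and $\eta$, Prop.~\ref{Pr:Gap} applies.
\end{proof}

\subsection{Overall Classification}
\begin{corollary}
Assume $\mathrm P\ne\mathrm{NP}$. Fix rational $q\ge1$, $\delta_l,\delta_2\in(0,1]$ and $\delta_u\in[0,1]$, and let $J$ be the entrywise $\ell_q$ distance. Then Prob.~\ref{Prob} can be solved in polynomial time, in the sense of Th.~\ref{Th:Design}(d) with factor one, if and only if $\delta_l\le\min\{\delta_2,1-1/q\}$.
\end{corollary}
\begin{proof}
Sufficiency is Th.~\ref{Th:Design}(d). For necessity, suppose a design has mesh gain $\mu$ when the recovery rates are raised by $\varepsilon<1/\mu$. By \eqref{Eq:LP}, it satisfies $Av\ge(1-\varepsilon\mu)\one$ for the true rates, with $0<v\le\mu\one$. So $-A$ is Hurwitz and the design has mesh gain $\mu/(1-\varepsilon\mu)$. For small $\varepsilon$, such an algorithm would therefore solve the NP-hard problems of Th.~\ref{Th:Hard}.
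\end{proof}

\section{Illustrative Examples}\label{Sec:Examples}

Both examples have two single-node groups, $d_1=d_2=1$ and $M^0=0$, and both are worked in closed form.

\subsection{A Design Missed by the Small-Gain Test}
Let $\bar M_{12}=4$, $\bar M_{21}=1/2$ and $\delta_l=\delta_2=1/2$. The nominal network is unstable. Every admissible design has $\tilde M_{12}\ge2$, so the small-signal gain from the second group to the first is at least two. The mesh stability test used in \cite{WLA} requires this gain to be below one, and it rejects every design. However, $\tilde M=\bar M/2$ gives
\[
A^{-1}=\mat{2&4\\1/2&2}.
\]
For $\mu\ge6$ and $\gamma\ge5$ the problem is thus feasible, and \eqref{Eq:Prog} with $q=2$ returns a design at the least Frobenius distance.

\subsection{Loss of Symmetry near Depth One Half}
Let $\bar M_{12}=\bar M_{21}=\bar m>1$, $\delta_l=\delta_2=1$ and $\gamma>1$. Use the Frobenius distance, and take $\mu\ge2\gamma$, so that the mesh constraint is implied by the $L_2$ gain. Write the designed weights as $c\pm t$. The singular values of $A$ are $|\sqrt{1+t^2}\pm c|$, so the specification is $c\le\sqrt{1+t^2}-1/\gamma$. On its boundary, with $\xi=\sqrt{1+t^2}\ge1$,
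\[
J^2=2(\bar m+1/\gamma-\xi)^2+2(\xi^2-1).
\]
The symmetric design is optimal for $\bar m+1/\gamma\le2$. Just beyond this value, the optimum splits into two mirror-image designs. The depth at the transition is $1/(2-1/\gamma)$, which decreases to $1/2$ as $\gamma\to\infty$. This is the switch used in the proof of Th.~\ref{Th:Hard}(b).

\section{Conclusion}\label{Sec:Conclusion}

We studied the dissipative and mesh-stable redesign of SIS networks, with nonnegative disturbances and supply rates as in As.~\ref{As:Supply}. For the entrywise $\ell_q$ distance, one convex program finds a global optimum when $\delta_l\le\min\{\delta_2,1-1/q\}$, and the problem is NP-hard for all other positive rational bounds. When $\delta_l\le\delta_2$ and $\delta_l<1$, the same program is optimal up to the factor $\kappa_q(\delta_l)$. We have not shown that this factor is the best possible. The corresponding classification for induced norms and for general supply rates also remains open.

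\end{document}
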